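# The Central Path Can Visit all the Vertices of Any Polytope, and One Repeated Inequality Suffices for the Klee-Minty Cube

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deza, Nematollahi, Peyghami and Terlaky used many copies of $n$ redundant inequalities to bring the central path within $\delta$ of every vertex of the Klee-Minty $n$-cube with squashing factor $\varepsilon$. For $\varepsilon,\delta\le\frac14$, we show that a single inequality, repeated $\lceil(1+\varepsilon+\delta)(2/\varepsilon)^{n-1}/\delta\rceil$ times, is enough. In their range $\delta<\varepsilon^{n-1}$, this count is optimal among all descriptions of the cube up to an absolute constant, and up to a factor $(1+\varepsilon)^2$ as $\delta\to0$.

We then extend their theorem to every full-dimensional polytope and every nonzero objective. Some polygons need a number of inequalities exponential in their number of vertices. If the objective has a unique maximizer and a unique minimizer, redundant inequalities can make the central path approximate any strictly monotone curve joining them. The same holds for the volumetric path. This gives a volumetric Klee-Minty construction in every dimension, as anticipated by Nematollahi and Terlaky.

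**Key words:** Linear programming, central path, volumetric path, Klee-Minty cube, redundant constraints.

**MSC Subject Classification:** Primary: 90C05; Secondary: 90C51, 52B12

## 1 Introduction

Klee and Minty [9] deformed the $n$-cube so that a simplex path runs through all of its $2^n$ vertices. Path-following interior point methods are guided by a different curve, the *central path*; see [13]. This curve depends on the inequalities chosen to describe the feasible region. For instance, repeating an inequality pushes the analytic center away from it [4]. Deza, Nematollahi, Peyghami and Terlaky [5] used this dependence to lead the central path past every vertex of the Klee-Minty cube. For a squashing factor $\varepsilon\le\frac14$ and a tolerance $\delta<\varepsilon^{n-1}$, they add at least $4n^2(4/\varepsilon)^n/\delta$ redundant inequalities.

Later work changed the parameters and the neighborhoods of the vertices. The count fell to $O(n^34^n)$, see [6, 7], and then to $O(n4^n)$ in the construction of Nematollahi and Terlaky [10], which is the best we know. Variants appear in [11, 14]. These constructions use about one redundant hyperplane per coordinate, and they rely on the recursive structure of the cube. The classical iteration bound, used as in [6], indicates that only a factor polynomial in $n$ can still be saved; we know of no matching lower bound. For the volumetric path, Nematollahi and Terlaky [12] proved an analogous result in dimension 2 and anticipated that it holds in all dimensions.

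In another direction, Allamigeon, Benchimol, Gaubert and Joswig [1] and Allamigeon, Gaubert and Vandame [3] obtained exponential iteration counts with only $O(n)$ inequalities. They design new polytopes with very large coefficients. Here the feasible region and the objective are given, and only the description may change.

In this paper we strengthen the theorem of [5] in two ways.

First, on the cube, we use one redundant hyperplane and prove a lower bound that holds for every description. In the range of parameters of [5], the optimal number of inequalities has order $(2/\varepsilon)^{n-1}/\delta$. We do not claim this order as a new upper bound, since multiplicities of this size already occur in [10]. What is new is the single hyperplane, the leading constant and the lower bound. If the squashing factor may vary with the coordinate, then $\Theta(4^n)$ inequalities are necessary and sufficient to visit disjoint neighborhoods, of fixed relative size, of all the vertices.

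Second, we show that the phenomenon does not depend on the cube. It occurs in every full-dimensional polytope. When the objective has a unique maximizer and a unique minimizer, it extends to all strictly monotone curves between them, and to the volumetric path.

The idea of using one inequality comes from the theorem of Gärtner, Helbling, Ota and Takahashi [8] that a two-dimensional shadow of the Klee-Minty cube has $2^n$ vertices. We need a different projection, with nearly evenly spaced slopes. Shadow paths also appear in the analysis of central paths in [2].

The results are stated in Section 2 and proved in Section 3. As an illustration, take $\varepsilon=\frac14$ and $\delta=0.1$.

- In dimension 2 we add $1+23x_1+152x_2\ge0$, repeated 102 times. The example in [5] adds 56 320 inequalities.
- In dimension 3 we add $3+46x_1+320x_2+2496x_3\ge0$, repeated 833 times. The example in [5] adds 2 188 800 inequalities.

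## 2 Notations and the Main Results

We minimize $c^Tx$, with $c\ne0$, over a full-dimensional polytope $P\subset\mathbb R^n$, where $n\ge2$. The value $c^Tx$ is the *level* of $x$. After translating $P$ and scaling $c$, the origin is optimal and the levels fill $[0,1]$. The Euclidean norm is $|\cdot|$.

A *description* of $P$ is a list of nonconstant affine inequalities $\ell_1\ge0,\dots,\ell_N\ge0$, with repetitions allowed, whose solution set is $P$. Its barrier is $F=-\sum_i\log\ell_i$, and its central path is the continuous curve
$$x(\eta)=\arg\min_x\ \big(\eta\,c^Tx+F(x)\big),\qquad \eta\ge0 .$$
The path starts at the analytic center $x(0)$, whose level we denote by $\alpha^*$, and its level decreases to $0$. It can also be written as $\chi(\alpha)$, $0<\alpha\le\alpha^*$, where $\chi(\alpha)$ minimizes $F$ among the points of level $\alpha$; see [13].

The volumetric barrier $V=\frac12\log\det\nabla^2F$ is strictly convex [15] and tends to infinity at the boundary of $P$. Replacing $F$ by $V$ defines the *volumetric path*.

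Given factors $\varepsilon_2,\dots,\varepsilon_n\in(0,\frac12)$, and with $\varepsilon_1=0$ and $x_0=0$, the Klee-Minty problem is
$$\begin{array}{rll}\min& x_n\\ \text{subject to}& s_k:=x_k-\varepsilon_kx_{k-1}\ge0&\text{for }k=1,\dots,n,\\ &\bar s_k:=1-\varepsilon_kx_{k-1}-x_k\ge0&\text{for }k=1,\dots,n.\end{array}$$
Its feasible region $\mathcal C$ lies in $[0,1]^n$, and $s_k+\bar s_k\ge1-2\varepsilon_k$ on $\mathcal C$. For $S\subseteq\{1,\dots,n\}$, put $s_k^S=\bar s_k$ if $k\in S$, and $s_k^S=s_k$ otherwise. The vertex $v^S$ solves $s_1^S=\dots=s_n^S=0$.

The *simplex path* runs along edges through all the vertices by decreasing level, from $v^{\{n\}}$ to $v^\emptyset=0$. Its point of level $\alpha$ is denoted by $\pi(\alpha)$.

We begin with the construction behind our upper bounds for the cube. Given tolerances $\delta_1,\dots,\delta_n>0$, define
$$R_1=\frac1{\delta_1},\qquad R_k=\frac{2R_{k-1}}{\varepsilon_k}+\frac1{\delta_k}+\frac4{1-2\varepsilon_k}\quad\text{for }k=2,\dots,n.\tag{1}$$

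**Lemma 2.1.** *For an integer $h>R_n$, the inequality*
$$R_1s_1+\dots+R_{n-1}s_{n-1}+R_n\bar s_n\le h\tag{2}$$
*is redundant. If $h$ copies of it are added to the Klee-Minty problem, then:*

*(i) the central path meets the sets $U^S=\{x\in\mathcal C: s_k^S(x)\le\delta_k\text{ for all }k\}$ in the order of the simplex path, beginning with $x(0)\in U^{\{n\}}$;*

*(ii) for each point $x$ of the central path, there is an edge $[v^S,v^{S\cup\{k\}}]$ of the simplex path such that $s_j^S(x)\le\delta_j$ for all $j\neq k$.*

The first main result concerns the cube studied in [5].

**Proposition 2.2.** *Let $\varepsilon_2=\dots=\varepsilon_n=\varepsilon\le\frac14$ and $0<\delta\le\frac14$, and put $\Lambda=(2/\varepsilon)^{n-1}/\delta$.*

*(a) One redundant inequality, repeated $\lceil(1+\varepsilon+\delta)\Lambda\rceil$ times, makes the central path pass within $\ell_\infty$-distance $\delta$ of all the vertices, in the order of the simplex path.*

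*(b) One redundant inequality, repeated $\lceil25\Lambda\rceil$ times, gives $\alpha^*\ge1-\frac12\delta\varepsilon^{n-1}$ and $|\chi(\alpha)-\pi(\alpha)|_\infty\le\delta$ for all $0<\alpha\le\alpha^*$.*

*(c) Let $0<\tau<\varepsilon^{n-1}$, and consider any description of $\mathcal C$ by $N$ inequalities. Suppose that for each vertex $v$ some point $x$ of the central path satisfies $|x-v|_\infty\le\delta$ and $|x_n-v_n|\le\tau$. Then*
$$N\ \ge\ \frac{1-3\delta}{1+2\tau\varepsilon^{1-n}}\Big(\frac1{1+\varepsilon}-2\tau\Big)\Lambda\ \ge\ \frac{\Lambda}{40}.$$

Let $N^*$ be the least size of a description whose central path passes within $\ell_\infty$-distance $\delta$ of every vertex. For $\delta<\varepsilon^{n-1}$ we may take $\tau=\delta$, so $N^*=\Theta(\Lambda)$ with absolute constants. For fixed $n$ and $\varepsilon$,
$$\frac1{1+\varepsilon}\le\liminf_{\delta\to0}\frac{N^*}{\Lambda}\le\limsup_{\delta\to0}\frac{N^*}{\Lambda}\le1+\varepsilon .$$

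Next we optimize over the cube as well. Edges become short when a factor approaches $\frac12$, so we measure closeness against the local width. A point $x\in\mathcal C$ is *relatively $\delta$-close* to $v^S$ if $s_k^S(x)\le\delta\,(s_k(x)+\bar s_k(x))$ for all $k$. For $\delta<\frac12$ these $2^n$ neighborhoods are disjoint.

**Proposition 2.3.** *Let $0<\delta\le\frac14$. For $\varepsilon_k=\frac12(1-k^{-2})$, there is a description of $\mathcal C$ with at most $3\cdot4^n/\delta$ inequalities whose central path comes relatively $\delta$-close to all the vertices, in the order of the simplex path. For any factors, every description whose central path comes relatively $\delta$-close to all the vertices has at least $4^n/(64\delta)$ inequalities.*

We turn to an arbitrary polytope $P$, given by a description with $m$ inequalities. Let $D$ be its Euclidean diameter. Fix $\kappa\in(0,1]$ such that each vertex $v$ has a unit vector $y$ with $y^T(x-v)\ge\kappa|x-v|$ for all $x\in P$. Such a $\kappa$ exists because the cone of $P$ at each vertex is pointed.

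**Proposition 2.4.** *(a) Suppose that $P$ has $M$ vertices, whose levels differ pairwise by at least $\Delta>0$. There are $M$ redundant inequalities such that, for every $\delta>0$, adding each of them*
$$h\ \ge\ \frac{72\,mD}{\kappa^2\delta}\Big(\frac{267}{M\Delta}\Big)^{2M-2}$$
*times makes the central path pass within distance $\delta$ of every vertex.*

*(b) For any $c\neq0$ and any $M$ interior points of $P$ with distinct levels, one can add copies of $M$ redundant inequalities so that the central path passes exactly through these points.*

By (b), the central path can be brought arbitrarily close to all the vertices even when some of them share a level. The next result shows that the exponential dependence on $M$ in (a) cannot be avoided. We state it without normalizing the levels.

**Proposition 2.5.** *Let $q\ge6$ be an integer and $0<\delta<\frac1{4q}$. Minimize $x_2$ over the polygon with the $4q+1$ vertices $\big((-1)^i(1-z_i^2),\,z_i\big)$, where $z_i=\frac i{2q}$ and $|i|\le2q$. The least size of a description whose central path passes within distance $\delta$ of every vertex lies between $4^q/(192\delta)$ and $2^{O(q)}/\delta$.*

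Finally, up to approximation, the decrease of the level is the only restriction on the shape of the path.

**Proposition 2.6.** *Suppose that $c^Tx$ has a unique minimizer and a unique maximizer on $P$. Let $\gamma:[0,1]\to P$ be continuous with $c^T\gamma(\alpha)=\alpha$, and let $\delta>0$. One can add redundant inequalities to any description of $P$ so that*
$$\alpha^*\ge1-\delta\qquad\text{and}\qquad|\chi(\alpha)-\gamma(\alpha)|\le\delta\quad\text{for }0<\alpha\le\alpha^*.$$
*With another choice of redundant inequalities, the same holds for the volumetric path.*

Taking $P=\mathcal C$ and $\gamma=\pi$ gives a Klee-Minty construction for the volumetric path in every dimension.

## 3 Proofs of Lemma 2.1 and Propositions 2.2–2.6

### 3.1 Proof of Lemma 2.1

We first recall the structure of the simplex path. Let $L_0=(\emptyset)$. Let $L_k$ consist of $L_{k-1}$, followed by the reversal of $L_{k-1}$ with $k$ added to each set. The coordinate $v_k^S$ equals $\varepsilon_kv_{k-1}^S<\frac12$ if $k\notin S$, and $1-\varepsilon_kv_{k-1}^S>\frac12$ if $k\in S$. Hence $L_n$ lists the vertices by increasing level. By induction, its consecutive entries are exactly the pairs $\{S,S\cup\{k\}\}$, $k\notin S$, with
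$$k=1\qquad\text{or}\qquad S\cap\{1,\dots,k-1\}=\{k-1\}.\tag{3}$$
We call $k$ the *direction* of the corresponding edge. Along this edge, $x_1,\dots,x_{k-1}$ are constant, $x_k$ covers an interval of length $1-2\varepsilon_kx_{k-1}$, and $|dx_j|=\varepsilon_j|dx_{j-1}|$ for $j>k$.

Let $w(x)$ be the left side of (2). The coefficient of $x_k$ in $w$ is $R_k-\varepsilon_{k+1}R_{k+1}<0$ for $k<n$, and that of $x_n$ is $-R_n$. Thus $0\le w\le w(0)=R_n<h$ on $\mathcal C$, and (2) is redundant.

Along the central path, define the continuous functions of $\eta$
$$\omega=\frac h{h-w},\qquad \rho_k=\frac1\omega\Big(\frac1{s_k}-\frac1{\bar s_k}\Big),\qquad t_k=\frac1\omega\Big(\frac1{s_k}+\frac1{\bar s_k}\Big).$$
We have $1\le\omega\le h/(h-R_n)$. Therefore
$$\rho_k\ge1/\delta_k\ \Rightarrow\ s_k\le\delta_k,\qquad\qquad\rho_k\le-1/\delta_k\ \Rightarrow\ \bar s_k\le\delta_k,\tag{4}$$
and
$$0\le t_k-|\rho_k|=\frac{2}{\omega\max(s_k,\bar s_k)}\le\frac4{1-2\varepsilon_k}.$$
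After division by $\omega$, the optimality conditions for $x(\eta)$ read
$$\rho_n=\frac\eta\omega-R_n,\qquad \rho_{k-1}=R_{k-1}+\varepsilon_k(t_k-R_k)\quad\text{for }k=2,\dots,n.$$
Together with (1) and the bounds on $t_k$, they give, for $k\ge2$,
$$|\rho_k|\ge R_k\ \Rightarrow\ \rho_{k-1}\ge R_{k-1},\qquad\qquad|\rho_k|\le1/\delta_k\ \Rightarrow\ \rho_{k-1}\le-R_{k-1}.\tag{5}$$

To prove (i), we establish the following claim by induction on $k$.

*Let $a,b\ge0$, in either order, satisfy $\rho_k(a)\ge R_k$ and $\rho_k(b)\le-R_k$. Then there is a strictly monotone sequence of parameters, starting at $a$, ending at $b$ and indexed by the successive sets $S$ of $L_k$, at which $\rho_j\le-1/\delta_j$ for $j\in S$ and $\rho_j\ge1/\delta_j$ for $j\in\{1,\dots,k\}\setminus S$.*

For $k=1$ the sequence is $a,b$. Let $k\ge2$, and move from $a$ to $b$. Let $a'$ be the first parameter with $\rho_k=1/\delta_k$, and let $b'$ be the last one with $\rho_k=-1/\delta_k$. Then $\rho_k\ge1/\delta_k$ between $a$ and $a'$, and $\rho_k\le-1/\delta_k$ between $b'$ and $b$. So the four parameters occur in the order $a,a',b',b$. By (5), the induction hypothesis applies to the pair $(a,a')$ and to the pair $(b,b')$. The first sequence, followed by the reversal of the second, proves the claim.

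We have $\rho_n(0)=-R_n$, and $\rho_n(\eta)\to\infty$ because $\omega$ is bounded. The claim with $k=n$, $b=0$ and $a$ large, together with (4), gives (i).

For (ii), fix $\eta$. Let $k$ be the largest index with $|\rho_k|<1/\delta_k$, and take $k=1$ if there is none. If $k\ge2$, then (5) gives $\rho_{k-1}\le-R_{k-1}$, and then $\rho_j\ge R_j$ for all $j<k-1$. In every case $|\rho_j|\ge1/\delta_j$ for $j\ne k$, and $S=\{j\ne k:\rho_j<0\}$ satisfies (3). Now (4) gives (ii). □

### 3.2 Proofs of Propositions 2.2 and 2.3

#### 3.2.1 A Preliminary Lemma

The lower bounds rest on two identities that hold for every description of every polytope.

**Lemma 3.1.** *Consider a description with $N$ inequalities. For a point $x=x(\eta)$ of level $\alpha$, put $\Phi(x)=\alpha(N-\eta\alpha)$. Then $\eta\alpha\le N$ and $0\le\Phi(x)\le N$. If $x'=x(\eta')$ has level $\alpha'>\alpha$, and $r_i=\ell_i(x')/\ell_i(x)$, then*
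$$(\eta-\eta')(\alpha'-\alpha)=\sum_{i=1}^N\Big(r_i+\frac1{r_i}-2\Big),\tag{6}$$
$$\big(\Phi(x')-\Phi(x)\big)(\alpha'-\alpha)=\sum_{i=1}^N\Big(\alpha^2r_i+\frac{\alpha'^2}{r_i}-2\alpha\alpha'\Big).\tag{7}$$
*All the summands are nonnegative. In particular, $\Phi$ is nondecreasing in the level.*

*Proof.* The optimality condition $\eta c=\sum_i\nabla\ell_i/\ell_i(x)$ gives
$$\eta\,c^T(y-x)=\sum_i\Big(\frac{\ell_i(y)}{\ell_i(x)}-1\Big)\qquad\text{for all }y.$$
Taking $y=0\in P$ yields $\eta\alpha\le N$, and the bounds on $\Phi$ follow. Taking $y=x'$, and then exchanging the two points, yields
$$\eta(\alpha'-\alpha)=\sum_i(r_i-1),\qquad\eta'(\alpha'-\alpha)=\sum_i(1-1/r_i).$$
Their difference is (6). The left side of (7) equals
$$N(\alpha'-\alpha)^2+\alpha^2\eta(\alpha'-\alpha)-\alpha'^2\eta'(\alpha'-\alpha),$$
and substitution gives (7). The summands are nonnegative by the arithmetic-geometric mean inequality. □

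#### 3.2.2 Proof of Proposition 2.2

By (1), for any tolerances,
$$\frac{R_n}{\Lambda}=\sum_{k=1}^n\Big(\frac\varepsilon2\Big)^{k-1}\frac{\delta}{\delta_k}+\frac{4\delta}{1-2\varepsilon}\sum_{k=2}^n\Big(\frac\varepsilon2\Big)^{k-1},\qquad\text{where}\quad\sum_{k=2}^n\Big(\frac\varepsilon2\Big)^{k-1}<\frac{4\varepsilon}7 .$$

*Part (a).* Take $\delta_1=\delta$, and $\delta_k=(1-\varepsilon)\delta$ for $k\ge2$. A point $x\in U^S$ satisfies $|x_k-v_k^S|\le\delta_k+\varepsilon|x_{k-1}-v_{k-1}^S|$, so $|x-v^S|_\infty\le\delta$. Moreover,
$$\frac{R_n}\Lambda<1+\frac{4\varepsilon}7\Big(\frac43+8\delta\Big)=1+\frac{16\varepsilon}{21}+4\varepsilon\delta+\frac{4\varepsilon\delta}7\le1+\frac{19\varepsilon}{21}+\delta .$$
Hence Lemma 2.1(i) applies with the stated number of copies.

*Part (b).* Take $\delta_k=\frac\delta6\big(\frac{2\varepsilon}3\big)^{k-1}$. Then $R_n/\Lambda<6\sum_{k\ge1}(\frac34)^{k-1}+\frac87\delta<25$, so Lemma 2.1 applies.

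Let $x=\chi(\alpha)$, and take $S$ and $k$ from Lemma 2.1(ii). We define a point $y$ of the edge $[v^S,v^{S\cup\{k\}}]$ one coordinate at a time. For $j\neq k$, solve $s_j^S(y)=0$. Let $y_k$ be the point of $[\varepsilon y_{k-1},1-\varepsilon y_{k-1}]$ nearest to $x_k$. For every $j$, including $j=k$, we have $|x_j-y_j|\le\delta_j+\varepsilon|x_{j-1}-y_{j-1}|$. Hence
$$|x_j-y_j|\le\sum_{i\le j}\varepsilon^{j-i}\delta_i\le\tfrac12\delta\varepsilon^{j-1}.$$
The description of the edges in Section 3.1 shows that $\pi$ is Lipschitz in $|\cdot|_\infty$ with constant $\varepsilon^{1-n}$. Since $y=\pi(y_n)$,
$$|x-\pi(\alpha)|_\infty\le|x-y|_\infty+\varepsilon^{1-n}|y_n-x_n|\le\delta .$$
The same recursion, applied to $x(0)\in U^{\{n\}}$ and $y=v^{\{n\}}$, gives $1-\alpha^*\le\frac12\delta\varepsilon^{n-1}$.

*Part (c).* For each vertex $v$, choose a point as in the hypothesis and let $\alpha_v$ be its level. The edges of direction 1 split the vertices into $2^{n-1}$ pairs that are consecutive on the simplex path. Within a pair, the levels of the vertices differ by $\varepsilon^{n-1}$. Successive pairs are joined by an edge of direction $k\ge2$, along which the level changes by at least
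$$\varepsilon^{n-k}(1-2\varepsilon)\ge2\varepsilon^{n-1}>2\tau .$$
So the level intervals spanned by the chosen points of different pairs are disjoint.

Fix a pair. One of its chosen points has $x_1\le\delta$ and the other has $x_1\ge1-\delta$. They are distinct points of the central path, so they have distinct levels $\alpha<\alpha'$, and $\alpha'-\alpha\le\varepsilon^{n-1}+2\tau$. Call them $x$ and $x'$.

Every description contains positive multiples of the facet inequalities $x_1\ge0$ and $1-x_1\ge0$. One of these has $r_i\ge\frac1\delta-1$, and the other has $1/r_i\ge\frac1\delta-1$. Their two terms in (7) sum to at least
$$\Big(\frac1\delta-1\Big)(\alpha^2+\alpha'^2)-4\alpha\alpha'\ \ge\ \Big(\frac1\delta-3\Big)(\alpha^2+\alpha'^2).$$
The increments of $\Phi$ over disjoint intervals sum to at most $N$. Therefore
$$N\ge\frac{1-3\delta}{\delta(\varepsilon^{n-1}+2\tau)}\sum_v\alpha_v^2 .\tag{8}$$

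Over the $2^n$ vertices, the mean of $v_k$ is $\frac12$. The mean $\mu_k$ of $v_k^2$ satisfies $\mu_1=\frac12$ and $\mu_k=\frac{1-\varepsilon}2+\varepsilon^2\mu_{k-1}$. By induction, $\mu_k\ge\frac1{2(1+\varepsilon)}$. Since $\alpha_v^2\ge v_n^2-2\tau v_n$,
$$\sum_v\alpha_v^2\ge2^{n-1}\Big(\frac1{1+\varepsilon}-2\tau\Big).$$
With (8), this is the first inequality of (c). The coefficient of $\Lambda$ is at least $\frac14\cdot\frac13\cdot(\frac45-\frac12)=\frac1{40}$. □

#### 3.2.3 Proof of Proposition 2.3

For the upper bound, take $\delta_k=\delta(1-2\varepsilon_k)=\delta/k^2$. Every point of $U^S$ is then relatively $\delta$-close to $v^S$. We have
$$\frac1{\delta_k}+\frac4{1-2\varepsilon_k}\le\frac{2k^2}\delta,\qquad\prod_{j=k+1}^n\frac2{\varepsilon_j}=4^{n-k}\,\frac{k+1}k\cdot\frac n{n+1}.$$
Hence
$$R_n\le\frac{2\cdot4^n}\delta\sum_{k\ge1}\frac{k(k+1)}{4^k}=\frac{64}{27}\cdot\frac{4^n}\delta .$$
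Lemma 2.1 with $h=\lfloor R_n\rfloor+1$ gives a description of size $2n+h\le3\cdot4^n/\delta$.

For the lower bound, let $K=2^{n-1}$. For each of the $K$ vertices $v^S$ with $n\in S$, choose a relatively $\delta$-close point of the central path. These points are distinct and satisfy $\bar s_n\le s_n$. Their levels can therefore be sorted as $\frac12\le\alpha_1<\dots<\alpha_K<1$. Let $\eta_1,\dots,\eta_K$ be their parameters, and put $\theta=(1-\delta)/\delta$.

Two consecutive points belong to different vertices. So, for some $k$, the quotient $s_k/\bar s_k$ is at most $1/\theta$ at one point and at least $\theta$ at the other. Hence one of the facet inequalities $s_k\ge0$ and $\bar s_k\ge0$ has $r_i\ge\theta$ or $r_i\le1/\theta$. By (6),
$$(\eta_j-\eta_{j+1})(\alpha_{j+1}-\alpha_j)\ge\theta+\frac1\theta-2=\frac{(1-2\delta)^2}{\delta(1-\delta)}\ge\frac1{4\delta}.$$
The $K-1$ level differences sum to at most $\frac12$. The Cauchy-Schwarz inequality gives
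$$N\ge\eta_1\alpha_1\ge\frac1{8\delta}\sum_{j=1}^{K-1}\frac1{\alpha_{j+1}-\alpha_j}\ge\frac{(K-1)^2}{4\delta}\ge\frac{4^n}{64\delta}.\qquad\square$$

### 3.3 Proofs of Propositions 2.4 and 2.5

For a general polytope we add hyperplanes that are almost parallel to the level sets. The main part of their barrier gradient is a multiple of $c$, which does not move $\chi(\alpha)$. To first order, the remainder is a rational function of the level, and we are free to choose its residues.

#### 3.3.1 A Preliminary Lemma

**Lemma 3.2.** *Let $\alpha_1,\dots,\alpha_M\in[0,1]$ differ pairwise by at least $\Delta>0$, and let $d_j=1+j/M$. For any $y_1,\dots,y_M\in\mathbb R^n$, the system*
$$\sum_{j=1}^M\frac{u_j}{d_j+\alpha_i}=y_i\qquad\text{for }i=1,\dots,M$$
*has a unique solution $u_1,\dots,u_M\in\mathbb R^n$. If all $|y_i|\le1$, then $\sum_j|u_j|\le3\big(\frac{267}{M\Delta}\big)^{M-1}$.*

*Proof.* Let $Q(z)=\prod_j(z+d_j)$, and let $p$ be the vector polynomial of degree less than $M$ with $p(\alpha_i)=Q(\alpha_i)y_i$. The partial fraction expansion of $p/Q$ gives the solution $u_j=p(-d_j)/Q'(-d_j)$. The system is square and always solvable, so the solution is unique.

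Sort the $\alpha_i$, and assume $|y_i|\le1$. Since $d_j+\alpha_i\le3$, Lagrange's formula gives
$$|p(-d_j)|\le3^M\sum_{i=1}^M\frac{(3/\Delta)^{M-1}}{(i-1)!\,(M-i)!}=\frac{3\,(18/\Delta)^{M-1}}{(M-1)!}.$$
Also,
$$\sum_j\frac1{|Q'(-d_j)|}=\sum_j\frac{M^{M-1}}{(j-1)!\,(M-j)!}=\frac{(2M)^{M-1}}{(M-1)!}.$$
The bound follows from $(M-1)!\ge(M/e)^{M-1}$ and $36e^2<267$. □

#### 3.3.2 Proof of Proposition 2.4

Let $F_0=-\sum_{l=1}^m\log\ell_l$ be the barrier of the given description. For vectors $u_j$ and a number $t>0$ to be chosen, put
$$g_j(x)=d_j+c^Tx-t\,u_j^Tx,\qquad G=-\sum_{j=1}^M\log g_j,\qquad\lambda=\sum_{j=1}^M\frac1{g_j}.$$
If all the $g_j$ are positive on $P$, then adding $h$ copies of each inequality $g_j\ge0$ gives the barrier $F_0+hG$, and
$$\lambda(x)\,c+\nabla G(x)=t\sum_j\frac{u_j}{g_j(x)}.\tag{9}$$

*Part (a).* Let $v_1,\dots,v_M$ be the vertices, $\alpha_i$ their levels, and $y_i$ the unit vectors in the definition of $\kappa$. Take the $u_j$ from Lemma 3.2 and put $B=\sum_j|u_j|$. We have $B\ge|y_1|=1$. Choose $t=\kappa/(4DB^2)$.

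Since $0\in P$, we have $|t\,u_j^Tx|\le tD|u_j|\le\frac14$ on $P$. Hence $g_j\ge\frac12$ on $P$, and
$$\Big|\sum_j\frac{u_j}{g_j(v_i)}-y_i\Big|\le\sum_j|u_j|\cdot2tD|u_j|\le\frac\kappa2 .\tag{10}$$
Fix a vertex $v=v_i$, and let $x$ be the point of the new central path with parameter $\eta=h\lambda(v)$. We use in turn the optimality condition, the convexity of $G$, and (9) with (10):
$$\begin{aligned}m\ \ge\ \sum_{l=1}^m\Big(1-\frac{\ell_l(v)}{\ell_l(x)}\Big)&=-\nabla F_0(x)^T(x-v)\\&=h\big(\lambda(v)c+\nabla G(x)\big)^T(x-v)\\&\ge h\big(\lambda(v)c+\nabla G(v)\big)^T(x-v)\ \ge\ \frac{ht\kappa}2\,|x-v|.\end{aligned}$$
So $|x-v|\le8mDB^2/(\kappa^2h)$, which is at most $\delta$ by Lemma 3.2.

*Part (b).* Let $p_1,\dots,p_M$ be the points. Consider the following equations in $u_1,\dots,u_M$:
$$\sum_j\frac{u_j}{d_j+c^Tp_i-t\,u_j^Tp_i}=-\nabla F_0(p_i)\qquad\text{for }i=1,\dots,M.$$
At $t=0$ they form a nonsingular linear system, by Lemma 3.2. The implicit function theorem gives solutions that remain bounded as $t\to0$. Take $t=1/h$ for a large integer $h$. Then the $g_j$ are positive on $P$, and (9) gives $h\lambda(p_i)c+\nabla(F_0+hG)(p_i)=0$. Thus $p_i=x(h\lambda(p_i))$ for every $i$. □

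#### 3.3.3 Proof of Proposition 2.5

For the upper bound, let $v=(\sigma(1-z^2),z)$, with $\sigma=\pm1$, be one of the listed points. Let $y$ be the unit vector in the direction $-(\sigma,2z)$. Any other listed point $v'$ has $\sigma v_1'\le1-v_2'^2$ and $|v'-v|\le2$, so
$$y^T(v'-v)\ge\frac{(v_2'-z)^2}{\sqrt5}\ge\frac{|v'-v|}{18q^2}.$$
Thus all the listed points are vertices, and by convexity we may take $\kappa=1/(18q^2)$. After the levels are normalized, $m=M=4q+1$, $\Delta=\frac1{4q}$ and $D=2$. Proposition 2.4(a) gives a description of size $2^{O(q)}/\delta$.

For the lower bound, note that the polygon contains $(\pm\frac12,0)$ and $(0,\pm1)$. Any description can therefore be scaled so that $\ell_l=1+a_lx_1+b_lx_2$, with $|a_l|\le2$ and $|b_l|\le1$. Define
$$f(z)=\sum_{l=1}^N\frac{a_l}{1+b_lz}.$$

Let $x$ be a point of the central path within $\delta$ of the vertex of index $i$, where $|i|\le q-1$. Put $\bar x=(0,x_2)$. Then $|x_2|\le\frac12$, so $\ell_l(\bar x)\ge\frac12$ for all $l$. Optimality gives $\sum_la_l/\ell_l(x)=0$. Hence
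$$x_1f(x_2)=\sum_la_lx_1\Big(\frac1{\ell_l(\bar x)}-\frac1{\ell_l(x)}\Big)=\sum_l\Big(\frac{\ell_l(\bar x)}{\ell_l(x)}+\frac{\ell_l(x)}{\ell_l(\bar x)}-2\Big).$$
All the terms are nonnegative. Some $\ell_l$ vanishes at the vertex, and it satisfies $\ell_l(x)\le3\delta$. Since $\delta\le\frac1{24}$,
$$x_1f(x_2)\ge\frac1{6\delta}-2\ge\frac1{12\delta}.$$
The coordinate $x_1$ has sign $(-1)^i$ and modulus at most 1. The coordinate $x_2$ increases with $i$, because $\delta<\frac1{4q}$. So $f$ alternates in sign at $2q-1$ points of $[-\frac12,\frac12]$, with modulus at least $\frac1{12\delta}$ at each.

The Taylor coefficients of $f$ at $0$ have modulus at most $2N$. On $[-\frac12,\frac12]$, its Taylor polynomial of degree $2q-3$ therefore differs from $f$ by at most $16N/4^q$. This polynomial cannot change sign $2q-2$ times. Hence $16N/4^q\ge\frac1{12\delta}$. □

### 3.4 Proof of Proposition 2.6

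The level sets shrink to points as $\alpha\to0$ and as $\alpha\to1$. Choose $0<\beta<\frac12\min(\delta,1)$ so that the level sets with $\alpha\notin I=[\beta,1-\beta]$ have diameter at most $\delta$. We regard $\chi(\alpha)$ as defined for all $0<\alpha<1$. It suffices to obtain
$$\alpha^*>1-\delta\qquad\text{and}\qquad\max_{\alpha\in I}|\chi(\alpha)-\gamma(\alpha)|<\delta.\tag{11}$$

Take a polygonal line from the minimizer through an interior point to the maximizer, parametrized by level. A convex combination of $\gamma$ with this line gives a continuous curve $\tilde\gamma:I\to\operatorname{int}P$ with $c^T\tilde\gamma(\alpha)=\alpha$ and $|\tilde\gamma-\gamma|\le\delta/2$.

*Step 1: steering a barrier.* Let $\varphi(s)$ be $-\log s$ or $s^{-2}$. Let $F_0$ be a smooth function on $\operatorname{int}P$ that tends to infinity at the boundary and is strongly convex with modulus $\mu>0$. Fix $\theta>0$ with $\max(1,|c|)\,\theta/\mu<\delta/2$.

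The functions $\alpha\mapsto\varphi'(d+\alpha)$, $d\ge1$, span a dense subspace of $C(I)$. Indeed, repeated differentiation in $d$ shows that their closed span contains $(1+\alpha)^{-k}$ for all $k\ge3$. These powers span a dense subspace, by Weierstrass' theorem in the variable $1/(1+\alpha)$. So there are finitely many $d_j\ge1$ and $u_j\in\mathbb R^n$ with
$$\max_{\alpha\in I}\Big|\nabla F_0(\tilde\gamma(\alpha))-\sum_j\varphi'(d_j+\alpha)\,u_j\Big|<\theta .$$
For large integers $h$, the functions $g_j(x)=d_j+c^Tx-u_j^Tx/h$ are positive on $P$. Given any weights $w_{j,h}$ that tend to 1 as $h\to\infty$, put
$$F_h=F_0+h\sum_jw_{j,h}\,\varphi(g_j),\qquad\eta_\alpha=-h\sum_jw_{j,h}\,\varphi'\big(g_j(\tilde\gamma(\alpha))\big).$$
For large $h$ we have $\eta_\alpha>0$ and, for all $\alpha\in I$,
$$\big|\eta_\alpha c+\nabla F_h(\tilde\gamma(\alpha))\big|=\Big|\nabla F_0(\tilde\gamma(\alpha))-\sum_jw_{j,h}\,\varphi'\big(g_j(\tilde\gamma(\alpha))\big)u_j\Big|\le\theta .$$
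The function $\eta_\alpha c^Tx+F_h(x)$ is strongly convex with modulus $\mu$. Its global minimizer and its minimizer at level $\alpha$ therefore both lie within $\theta/\mu$ of $\tilde\gamma(\alpha)$. For the path defined by $F_h$, these minimizers are $x(\eta_\alpha)$ and $\chi(\alpha)$. Thus
$$|\chi(\alpha)-\gamma(\alpha)|\le\frac\delta2+\frac\theta\mu,\qquad\alpha^*\ge c^Tx(\eta_{1-\beta})\ge1-\beta-\frac{|c|\theta}\mu ,$$
and (11) holds for $F_h$.

*Step 2: the central path.* Take $\varphi=-\log$, $F_0=-\sum_l\log\ell_l$ and $w_{j,h}=1$. The function $F_0$ is strongly convex, because the $\ell_l$ are bounded on $P$ and their gradients span $\mathbb R^n$. Now $F_h$ is the barrier obtained by adding $h$ copies of each inequality $g_j\ge0$. This proves the first assertion.

*Step 3: the volumetric path.* Choose $\xi\in\mathbb R^n$ with $c^T\xi=1$ and $\nabla\ell_l^T\xi\ne0$ for all $l$. Apply Step 1 with
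$$\varphi(s)=s^{-2},\qquad F_0=\sum_l\frac{(\nabla\ell_l^T\xi)^2}{\ell_l^2},\qquad w_{j,h}=\Big(1-\frac{u_j^T\xi}h\Big)^2=(\nabla g_j^T\xi)^2.$$
This $F_0$ tends to infinity at the boundary, and it is strongly convex for the same reason as in Step 2. Fix $h$ so that (11) holds for $F_h$, and add $h$ copies of each inequality $g_j\ge0$. If $H(x)$ is the Hessian of the logarithmic barrier of this enlarged description, then $F_h(x)=\xi^TH(x)\xi$.

Let $f_1,\dots,f_{n-1}$ be an orthonormal basis of $\xi^\perp$. For a large integer $T$, add also $T^3$ copies of each redundant inequality $T+f_k^Tx\ge0$. The Hessian becomes
$$H_T(x)=H(x)+T\sum_{k=1}^{n-1}\frac{f_kf_k^T}{(1+f_k^Tx/T)^2}.$$
Write it in the basis $f_1,\dots,f_{n-1},\xi/|\xi|$, and divide the first $n-1$ rows by $T$. This shows that $T^{1-n}\det H_T\to F_h/|\xi|^2$ as $T\to\infty$, uniformly on compact subsets of $\operatorname{int}P$. Up to additive constants, the volumetric barriers $V_T$ therefore converge in the same sense to $\frac12\log F_h$.

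Let $z(\alpha)$ minimize $F_h$ at level $\alpha$. This curve is continuous by the implicit function theorem. Fix $r>0$ so small that the closed $r$-neighborhood of $z(I)$ lies in $\operatorname{int}P$. The set of pairs
$$\{(\alpha,x):\ \alpha\in I,\ c^Tx=\alpha,\ |x-z(\alpha)|=r\}$$
is compact, and $\log F_h(x)-\log F_h(z(\alpha))$ is positive on it. For large $T$, we thus have $V_T(x)>V_T(z(\alpha))$ on this set. By convexity, the minimizer of $V_T$ at level $\alpha$ lies within $r$ of $z(\alpha)$, for all $\alpha\in I$.

The same argument, with a small sphere around the global minimizer of $F_h$, shows that the global minimizer of $V_T$ converges to it. The inequalities (11) are strict for $F_h$, so they hold for $V_T$ when $T$ is large. □

## 4 Remarks and Future Work

- The $n$ families of redundant hyperplanes in [5] can be replaced by one hyperplane, whose multiplicity is optimal up to a constant factor throughout the range treated there. The proof rests on (5): each passage of $\rho_k$ between $R_k$ and $-R_k$ forces two such passages of $\rho_{k-1}$.

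- Every full-dimensional polytope has descriptions whose central path passes near all its vertices. What distinguishes the Klee-Minty cube is the cost. For fixed $\varepsilon$ and $\delta$ it is polynomial in the number of vertices, whereas for the polygons of Proposition 2.5 it is exponential.

- The authors of [5] ask for examples that resist preprocessing. Two extra variables $z\in\mathbb R^2$ are enough to defeat the removal of redundant inequalities. Fix an interior point $x^0$ and pairwise nonparallel unit vectors $b_i\in\mathbb R^2$. Replace each $\ell_i\ge0$ by the pair $\ell_i(x)\pm\ell_i(x^0)\,b_i^Tz\ge0$. Each point $(x^0,\pm b_i)$ is feasible and makes exactly one inequality tight, so no inequality is redundant. The new barrier is at least $2F(x)$, with equality at $z=0$. The new central path is therefore the old one, embedded in $z=0$. We make no claim about other preprocessing rules.

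- Three questions remain open. The first is the exact leading constant of $N^*$ as $\delta\to0$. The second is the order of $N^*$ when $\delta$ is much larger than $\varepsilon^{n-1}$, so that the visits need not occur near the levels of the vertices. The third is the number of inequalities needed for the volumetric path, for which our proof gives no explicit bound.
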